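\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\usepackage[utf8]{inputenc}
\usepackage[colorlinks,citecolor=blue,urlcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\one}{\mathbf 1}
\newcommand{\eps}{\varepsilon}
\newcommand{\Id}{\mathrm{Id}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Int}{int}

\begin{document}

\title{The cancellation boundary of a nondegenerate stationary mixed Dynkin game: Caffarelli's alternative holds almost surely,\\ but not everywhere}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
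We study the region where the stopper of a mixed generalized Dynkin game/control problem cancels the game. Its boundary is the free boundary of an obstacle problem with a \emph{concave} operator, whereas Caffarelli's theory requires a convex one. We consider the stationary problem without jumps. The coefficients are Lipschitz and uniformly elliptic, the upper barrier is smooth, and waiting on this barrier is strictly costly under every control. We prove, in every dimension and for every control, optimal or not, that the state can almost surely enter the cancellation region only at a point where Caffarelli's alternative holds: either the boundary is a $C^{1,\gamma}$ hypersurface nearby, or the region has density zero and all blow-ups are quadratic polynomials. The words ``almost surely'' cannot be removed, even when the controller has only three constant volatility matrices. In high dimension, we construct such a game whose cancellation region is, near the origin, a symmetric cone with nonempty interior.
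\end{abstract}

\section{Introduction}

Dumitrescu, Quenez and Sulem \cite{DQS} introduced the following game. One player chooses a stopping time $\tau$ and a control $\alpha$, which acts on the drift and the volatility of a state $X^\alpha$. The other player chooses only a stopping time $\varsigma$. The value is
\begin{equation}\label{game}
\sup_{\alpha,\tau}\inf_{\varsigma}\ \mathcal E^{\alpha}_{0,\tau\wedge\varsigma}\Big[h_1(X^\alpha_\tau)\one_{\tau\le\varsigma,\,\tau<T}+h_2(X^\alpha_\varsigma)\one_{\varsigma<\tau}+g(X^\alpha_T)\one_{\tau=\varsigma=T}\Big],
\end{equation}
where $\mathcal E^\alpha$ is the nonlinear expectation given by a BSDE. It is shown in \cite{DQS} that the value function $u$ solves a Hamilton--Jacobi--Bellman variational inequality with the two obstacles $h_1$ and $h_2$. The second player's rule is to cancel when the state enters $\Lambda:=\{u=h_2\}$. This paper is about the boundary of $\Lambda$.

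The two obstacles play different roles, because only one player controls the state. Near the lower barrier, $u-h_1$ solves an obstacle problem for a supremum of linear operators. Near the upper barrier, $w:=h_2-u$ solves a problem of the form
\begin{equation}\label{obst}
w\ge0,\qquad \inf_\alpha\tr\big(a(x,\alpha)D^2w\big)=\one_{\{w>0\}} .
\end{equation}
The first operator is convex and the second is concave. For linear and convex operators, the basic result is \emph{Caffarelli's alternative} \cite{C77,C98,Lee}: at each free boundary point, either the contact set has density zero or the free boundary is a $C^{1,\gamma}$ hypersurface nearby. The proof uses that pure second derivatives are supersolutions of the linearized equation, which forces all blow-ups to be convex. In \eqref{obst} they are subsolutions, and the argument fails at its first step.

Our main result, Theorem \ref{main}, says that the alternative nevertheless holds at the point where the game is cancelled, with probability one and whatever the controller does. There is no restriction on the dimension or on the shape of the set of volatilities, and no monotonicity, thickness or genericity assumption on the solution. We do not classify blow-ups. We show instead that near a point where the alternative fails, a fixed proportion of the hitting distribution is captured by better points. The differentiation theorem for measures then gives the result.

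Theorem \ref{cone} shows that an exceptional set is necessary, already for a minimum of three linear operators with constant coefficients. The solution is close to $(\min_jQ_j)^+$ for three quadratic forms $Q_j$. It is obtained by balancing the exponentially small effects of the obstacle and of the changes of control.

Theorem \ref{main} is proved for the stationary inequality without jumps, under Assumption \ref{ass}. It does not bound the Hausdorff dimension of the exceptional set, and it does not give uniqueness of blow-ups at points of density zero. The dimension in Theorem \ref{cone} is not explicit.

Section \ref{sec2} describes the problem and states the results. Section \ref{sec3} gives preliminary properties of \eqref{obst}. Theorem \ref{main} is proved in Section \ref{sec4} and Theorem \ref{cone} in Section \ref{sec5}. Two computations are placed in the Appendix.

\paragraph{Related literature on games and free boundaries.}
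Controller/stopper games are treated in \cite{KZ,BH}, games with two controllers and two barriers in \cite{BL}, and their stationary version in \cite{HW}. These works characterize the value and do not study the regularity of the stopping regions.

For fully nonlinear obstacle problems, $C^{1,1}$ regularity of the \emph{solution} is known for both convex and concave operators \cite{FS,IM}. The results on the \emph{free boundary} of Lee \cite{Lee}, Figalli--Shahgholian \cite{FS} and Savin--Yu \cite{SY}, which are the closest to ours, concern convex operators. So does the recent study of global solutions \cite{Glob}. See also \cite{LP} for two obstacles and \cite{AK} for the parabolic case. Without an obstacle, homogeneous solutions of limited regularity are constructed in \cite{NV} for operators that are neither convex nor concave, and in \cite{FR} for Bellman equations with finitely many controls.

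\paragraph{Interpretation in mathematical finance.}
For a game option \cite{Kifer}, $\Lambda$ is the region where the seller cancels, and $\alpha$ describes ambiguity about the model. The seller does not know $\alpha$, so a useful statement has to hold for all controls. The exceptional set in Theorem \ref{main} does not depend on the model, and it is negligible in each of them.

\section{The mixed game and its cancellation boundary}\label{sec2}

Let $W$ be a Brownian motion in $\R^n$ and ${\bf A}$ a compact metric space. A control is a predictable ${\bf A}$-valued process $\alpha$, and the state solves
$$dX_t=b(X_t,\alpha_t)\,dt+\sigma(X_t,\alpha_t)\,dW_t,\qquad X_0=x_0 .$$
Given a driver $f$, set, for $\alpha\in{\bf A}$,
$$\mathcal H^\alpha\phi:=-\tfrac12\tr(\sigma\sigma^TD^2\phi)-b\cdot D\phi-f(\alpha,x,\phi,\sigma^TD\phi).$$
The stationary form of the variational inequality of \cite{DQS} is
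\begin{equation}\label{VI}
h_1\le u\le h_2,\qquad \inf_\alpha\mathcal H^\alpha u\ge0\ \text{ on }\{u<h_2\},\qquad \inf_\alpha\mathcal H^\alpha u\le0\ \text{ on }\{u>h_1\}.
\end{equation}
It describes the perpetual game with discounting (see \cite{HW}), and the game \eqref{game} when $g=u$. We write $\Lambda=\{u=h_2\}$ and $w=h_2-u$.

\begin{assumption}\label{ass}
\begin{itemize}
\item[(i)] The functions $b,\sigma,f$ are continuous, and Lipschitz in the variables other than $\alpha$, uniformly in $\alpha$. Moreover $b,\sigma$ are bounded and $\sigma\sigma^T$ is uniformly positive definite.
\item[(ii)] The barriers are continuous, $h_1<h_2$, and $h_2\in C^{2,1}_{loc}$.
\item[(iii)] The function $u$ is a continuous viscosity solution of \eqref{VI}, and is $C^{1,1}$ near each point of $\Lambda$.
\item[(iv)] $\sup_\alpha\mathcal H^\alpha h_2<0$ on $\Lambda$.
\end{itemize}
\end{assumption}

The regularity in (iii) is the usual optimal regularity for obstacle problems. It comes from Harnack's inequality and the Evans--Krylov estimate (see \cite{Lee,FS,IM}). Condition (iv) says that waiting on the barrier is strictly costly to the stopper under every control.

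For $y\in\R^n$ and $r>0$, set
$$w_{y,r}(x):=r^{-2}w(y+rx),\qquad d(y,r):=|\Lambda\cap B_r(y)|/|B_r| .$$
A \emph{blow-up} at $y\in\partial\Lambda$ is a limit in $C^1_{loc}$ of $w_{y,r_k}$ with $r_k\to0$.

\begin{definition}\rm
A point $y\in\partial\Lambda$ is \emph{regular} if, near $y$, $\Lambda$ is the subgraph of a $C^{1,\gamma}$ function for some $\gamma>0$. It is \emph{singular} if $d(y,r)\to0$ as $r\to0$. It is \emph{exceptional} otherwise. We denote by $\Sigma$ the Borel set of exceptional points.
\end{definition}

Caffarelli's alternative is the statement $\Sigma=\emptyset$.

\begin{theorem}\label{main}
Suppose that Assumption \ref{ass} holds. For every $x_0\notin\Lambda$ and every control $\alpha$, the cancellation time $\varsigma:=\inf\{t:X_t\in\Lambda\}$ satisfies
$$P(\varsigma<\infty,\ X_\varsigma\in\Sigma)=0 .$$
At a singular point, every blow-up is a nonnegative quadratic form.
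\end{theorem}

\begin{theorem}\label{cone}
There exist $\eps>0$ and $N_0$ such that, for each $N\ge N_0$, the following holds for some $\varrho\in(-1,0)$. Write $x=(x_0,x_1,x_2)\in(\R^N)^3$ and set
\begin{equation}\label{Lj}
L_j:=\frac1{2N}\Big(\Delta_{x_j}+\eps\big(\Delta_{x_k}+\Delta_{x_l}+2\varrho\,\nabla_{x_k}\!\cdot\nabla_{x_l}\big)\Big),\qquad\{j,k,l\}=\{0,1,2\}.
\end{equation}
Then the equation
$$\min(L_0w,L_1w,L_2w)=\one_{\{w>0\}}\quad\text{a.e. in }\R^{3N}$$
has a nonzero $C^{1,1}$ solution $w\ge0$ which is even, homogeneous of degree two, and vanishes on a nonempty open set.
\end{theorem}

The cone $\{w=0\}$ has positive density at the origin. It is not a half-space, since it is symmetric. Hence the origin is exceptional.

\begin{remark}\rm
This solution comes from a game. Let $\varphi\ge0$ be a Lipschitz function with compact support, equal to $1$ on $B_1$. Take ${\bf A}=\{0,1,2\}$, the generators $\varphi^2L_j$, the driver $f=\varphi^2$ and $h_2=0$. Let $g\le0$ be bounded, Lipschitz and equal to $-w$ near the support of $\varphi$, and let $h_1<\inf g$ be constant. Then $g$ is a viscosity solution of \eqref{VI}. By \cite[Theorems 4.1 and 5.1]{BL}, the value of \eqref{game} equals $g$ for every horizon. Assumption \ref{ass} holds in $B_1$, and the cancellation region has an exceptional point at all times.
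\end{remark}

\section{Preliminary properties of the concave obstacle problem}\label{sec3}

In this section and the next, Assumption \ref{ass} is in force. Set
$$c(x,\alpha):=\tfrac12\tr(\sigma\sigma^TD^2h_2)+b\cdot Du+f(\alpha,x,u,\sigma^TDu).$$
On $\Lambda$ we have $Du=Dh_2$, so $c=-\mathcal H^\alpha h_2$ there. In a small ball around a point of $\partial\Lambda$, the function $c$ is therefore Lipschitz in $x$ and bounded below by a positive constant. In this ball, $w$ solves \eqref{obst} a.e.\ with $a:=\sigma\sigma^T/(2c)$, which is Lipschitz and uniformly elliptic. We work in such a ball. Constants may depend on these bounds and on a bound for $D^2w$. Pucci's extremal operators are denoted by $\mathcal M^\pm$.

We use the interior $C^{2,\gamma}$ estimate of Evans, Krylov and Safonov \cite{CC,Saf}. It shows that $w$ is $C^2$ in $\{w>0\}$.

A \emph{global solution} is a solution $v$ of \eqref{obst} in $\R^n$, with the same Hessian bound and with $a$ frozen at a point. A \emph{half-space solution} is a global solution of the form $\frac\kappa2((x\cdot e-s)^+)^2$. The following facts are standard.

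\begin{itemize}
\item[(P1)] If $x$ is in the closure of $\{w>0\}$, then $\sup_{B_r(x)}w\ge cr^2$. This follows from the maximum principle applied to $w-c|\cdot-x|^2$. Hence $\{w>0\}\cap B_r(x)$ contains a ball of radius $cr$, and the free boundary is Lebesgue negligible. The same is true for global solutions.
\item[(P2)] Blow-ups, and limits of global solutions, are global solutions. If $w_k\to v$ is such a sequence, then by (P1) the function $w_k$ vanishes on any given compact subset of $\Int\{v=0\}$ for large $k$. Hence $\one_{\{w_k=0\}}\to\one_{\{v=0\}}$ a.e.
\item[(P3)] If $v$ is a global solution and $\Int\{v=0\}=\emptyset$, then $v$ is a quadratic polynomial. Indeed the right-hand side of \eqref{obst} is $1$ a.e., and the $C^{2,\gamma}$ estimate applies in arbitrarily large balls.
\item[(P4)] If a global solution $v$ vanishes on the boundary of an open set $U$, then $v\one_U$ and $v-v\one_U$ are global solutions, because $Dv=0$ on $\partial U$.
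\end{itemize}

We also need an inequality for first derivatives. Given $x$ with $w(x)>0$, let $a$ attain the infimum in \eqref{obst} at $x$. For $\xi\in\R^n$ and small $t>0$, we have $\tr(aD^2w(x))=1$ and $\tr(aD^2w(x-t\xi))\ge1-C_0t|\xi|$. Taking difference quotients and letting $t\to0$ gives
\begin{equation}\label{der}
\mathcal M^-\big(D^2(\xi\cdot Dw)\big)\le C_0|\xi|,\qquad \mathcal M^-\big(D^2(\xi\cdot Dw-w)\big)\le C_0|\xi|-1
\end{equation}
in the viscosity sense in $\{w>0\}$. For global solutions, $C_0=0$.

Let $\eps_0>0$ be small. We say that $w$ is \emph{flat at $(z,r)$} if $w_{z,r}$ is at distance less than $\eps_0$ in $C^1(\bar B_1)$ from a function $\frac\kappa2((x\cdot e)^+)^2$ with $\kappa>0$ and $|e|=1$. The next lemma combines the directional monotonicity of \cite{C98,FS} with a boundary Harnack iteration as in \cite{DS}. We give the proof because the operator is neither convex nor smooth.

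\begin{lemma}[Flatness implies regularity]\label{flat}
There are $\eps_0,r_0,\gamma,C>0$ with the following property. If $r\le r_0$ and $w$ is flat at $(z,r)$, then every $y\in\partial\Lambda\cap B_{r/4}(z)$ is regular. Moreover, for $\rho\le r/4$, the oscillation of $Dw/|Dw|$ on $\{w>0\}\cap B_\rho(y)$ is at most $C(\rho/r)^\gamma$. For global solutions one can take $r_0=\infty$.
\end{lemma}

\begin{proof}
{\bf Step 1.} There is $\eps_1>0$ such that, if $C_0|\xi|\le\frac12$ and $\xi\cdot Dw-w\ge-\eps_1s^2$ in a ball of radius $s$, then $\xi\cdot Dw\ge w$ in the concentric ball of radius $s/2$.

Suppose that the conclusion fails at $\bar x$. For small $c$, the function $\xi\cdot Dw-w+c|\cdot-\bar x|^2$ is a strict supersolution in $\{w>0\}$, by \eqref{der}. It is negative at $\bar x$. It is nonnegative on $\Lambda$, and also on the boundary of the large ball if $\eps_1=c/4$. This contradicts the minimum principle.

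{\bf Step 2.} We may assume that the direction of flatness is $e_n$. Apply Step 1 in $B_r(z)$ with $\xi=2re$, where $|e|=1$ and $e\cdot e_n\ge\frac12$. For small $\eps_0$ and $r_0$, this gives $2r\,\partial_ew\ge w$ in $B_{r/2}(z)$. Hence $\Lambda$ is a Lipschitz subgraph there, $|Dw|\le C\partial_nw$, and $\partial_nw>0$ on $\{w>0\}$.

{\bf Step 3.} Fix $i<n$. Let $m$ and $M$ be the infimum and supremum of $\partial_iw/\partial_nw$ on $\{w>0\}\cap B_\rho(y)$, and set $o=o(\rho):=M-m$. Suppose that $o>C_1C_0\rho$, with $C_1$ large. The functions $\partial_iw-m\partial_nw$ and $M\partial_nw-\partial_iw$ are nonnegative, and their sum is $o\,\partial_nw$. By (P1), one of them, say $\phi$, is at least $c\,o\rho$ at a point of $B_{\rho/10}(y)$ whose distance to $\Lambda$ is at least $c\rho$.

By \eqref{der}, used with $\pm\xi$, Harnack's inequality applies to $\phi$ along chains of balls in the Lipschitz domain $\{w>0\}$, with an error $O(C_0\rho^2)$. We get
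$$\phi\ge c\,o\rho\quad\text{on }B_{\rho/10}(y)\cap\{w\ge\eps_1\rho^2/200\}.$$
For a large constant $K$ and a small constant $\eta$, it follows that
$$\frac{K\rho}{o}\,\phi-\eta\rho\,\partial_nw-w\ge-\eps_1(\rho/10)^2\quad\text{in }B_{\rho/10}(y).$$
If $C_1$ is large and $r_0$ is small, Step 1 applies and gives $\phi\ge(\eta o/K)\partial_nw$ in $B_{\rho/20}(y)$. In all cases, therefore,
$$o(\rho/20)\le\max\{(1-\eta/K)\,o(\rho),\ C_1C_0\rho\}.$$
Iteration gives the oscillation bound. Near $y$, the free boundary is the limit of the level sets of $w$, which are graphs with slopes $-\partial_iw/\partial_nw$. It is therefore $C^{1,\gamma}$.
\end{proof}

We call $z$ a \emph{flat point} of a global solution $v$ if some blow-up of $v$ at $z$ is a half-space solution. Flatness is an open condition, so Lemma \ref{flat} has the following consequence.

\begin{itemize}
\item[(P5)] If $w_{y,r_k}\to v$ and $z$ is a flat point of $v$, then there is a ball $B$ centered at $z$ such that, for large $k$, all points of $\partial\Lambda\cap(y+r_kB)$ are regular.
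\end{itemize}

The next proof uses the quotient $\partial_ev/x_n$, as in \cite{IM2}.

\begin{lemma}\label{half}
Let $v$ be a nonzero global solution.
\begin{itemize}
\item[(a)] If $v$ vanishes on a half-space, then it is a half-space solution.
\item[(b)] If $\Int\{v=0\}\ne\emptyset$, then $v$ has a flat point.
\end{itemize}
\end{lemma}

\begin{proof}
(a) Suppose that $v=0$ on $\{x_n\le0\}$, and let $e\perp e_n$. The number $M:=\sup_{x_n>0}\partial_ev/x_n$ is finite. Suppose that $M>0$. After dilations and horizontal translations along a maximizing sequence, we obtain a global solution $\tilde v$ such that $\partial_e\tilde v\le Mx_n$ on $\{x_n>0\}$, with equality at $e_n$. Then $\tilde v(e_n)>0$.

By \eqref{der} and the strong maximum principle, $\partial_e\tilde v=Mx_n$ on the component of $\{\tilde v>0\}$ containing $e_n$. The gradient vanishes on the boundary of this component, so the component is $\{x_n>0\}$. Then $\tilde v$ is affine and nonconstant on a line, which contradicts $\tilde v\ge0$.

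Hence $v$ depends only on $x_n$. It solves $v''=\kappa\one_{\{v>0\}}$ for some $\kappa>0$, and (a) follows.

(b) Enlarge a ball contained in $\{v=0\}$ until it touches $\partial\{v>0\}$ at a point $z$. Every blow-up at $z$ vanishes on a half-space and is nonzero by (P1). Apply (a).
\end{proof}

\begin{lemma}\label{thin}
There is $\delta_0>0$ with the following property. Let $v$ be a global solution with $v(0)=0$ and $|\{v=0\}\cap B_R|\le\delta_0|B_R|$ for all $R\ge1$. Then either $\{v>0\}$ is connected, or $v$ is the sum of two half-space solutions with disjoint positivity sets.
\end{lemma}

\begin{proof}
Otherwise there are counterexamples $v_j$ with constants $\delta_j\to0$. Let $U_j^1,U_j^2$ be two components of $\{v_j>0\}$. By (P4), the functions $v_j^i:=v_j\one_{U_j^i}$ are global solutions.

Take any $R_j\ge1$ such that $\operatorname{dist}(0,U^i_j)/R_j\to0$ for $i=1,2$. Along a subsequence, $(v_j)_{0,R_j}\to q$ and $(v_j^i)_{0,R_j}\to q^i$. By (P2) and (P3), $q$ is a nonnegative quadratic form. The functions $q^i$ are nonzero by (P1), and they satisfy $q^i(q-q^i)=0$ and $q^1q^2=0$. So $\{q>0\}$ is disconnected. Therefore $q$ has rank one and $q^1$ is a half-space solution.

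The sequence $R_j$ was arbitrary. Hence, for some $j$, the function $v_j^1$ is flat at $(0,R)$ for all large $R$. Letting $R\to\infty$ in Lemma \ref{flat} shows that $Dv_j^1$ has a constant direction, so $v_j^1$ is a half-space solution. By Lemma \ref{half}(a), so is $v_j-v_j^1$. This is a contradiction.
\end{proof}

\section{The alternative holds almost surely}\label{sec4}

Fix $x_0\notin\Lambda$ and a control $\alpha$. Define the finite measures
$$\omega(E):=\E\big[e^{-\varsigma}\one_{\{\varsigma<\infty,\ X_\varsigma\in E\}}\big],\qquad \mu(E):=\E\int_0^\varsigma e^{-t}\one_E(X_t)\,dt .$$
The measure $\omega$ is carried by $\partial\Lambda$, and we have to show that $\omega(\Sigma)=0$.

\subsection{An estimate for the cancellation distribution}

The following lemma plays the role of the Carleson estimate of \cite{CFMS}. Here the domain has no known regularity and the process is not Markov. We use instead that $w$ is a strict subsolution for every control, which is a consequence of the concavity of \eqref{obst}.

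\begin{lemma}\label{key}
Let $y\in\partial\Lambda$, $r_k\to0$ and $w_{y,r_k}\to v$. Let $G\subset\R^n$ be open. Suppose that every component of $\{v>0\}\cup G$ which meets $\{v>0\}$ also meets $\Int\{v=0\}$. Then there are a compact set $G'\subset G$ and a constant $C$ such that, for large $k$,
$$\omega(B_{r_k}(y))\le C\,\omega(y+r_kG').$$
\end{lemma}

\begin{proof}
Write $r=r_k$ and $B_s=B_s(y)$. Let $\mathcal L_t$ be the generator of $X$ at time $t$. By \eqref{obst}, and since $Dw(y)=0$, there is $c_0>0$ such that
\begin{equation}\label{sub}
\mathcal L_tw\ge c_0\quad\text{on }\{w>0\},\text{ near }y .
\end{equation}
We also have $|Dw|^2\le Cw$ near $y$, because $w$ is nonnegative and $C^{1,1}$.

{\bf Step 1.} Let $\phi$ be a $C^{1,1}$ function supported in $B_{3r}$ and of class $C^2$ in $\{w>0\}$. For small $r$ we have $\phi(x_0)=0$, and It\^o's formula gives
$$\int\phi\,d\omega=\E\int_0^\varsigma e^{-t}(\mathcal L_t\phi-\phi)(X_t)\,dt .$$
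Taking a cutoff function for $\phi$ gives $\omega(B_r)\le Cr^{-2}\mu(B_{2r})$. Next take $\phi=\zeta^2w$, where $\zeta$ is a cutoff equal to $1$ on $B_{2r}$. The left-hand side vanishes, and on $\{w>0\}\cap B_{3r}$,
$$\mathcal L_t\phi-\phi\ge c_0\zeta^2-Cr^{-1}\zeta|Dw|-Cr^{-2}w\ge\tfrac12c_0\zeta^2-Cr^{-2}w .$$
Combining the two inequalities, we obtain
\begin{equation}\label{cacc}
\omega(B_r)\le Cr^{-4}\int_{B_{3r}}w\,d\mu .
\end{equation}

{\bf Step 2.} Fix $t$ and work on the event $\{t<\varsigma,\ X_t\in B_{3r}\}$. Let
$$S:=\varsigma\wedge(t+r^2)\wedge\inf\{s\ge t:|X_s-X_t|=r\}.$$
By \eqref{sub}, for a small constant $\eta$, the process $w(X_s)-\eta|X_s-X_t|^2-\eta(s-t)$ is a submartingale on $[t,S]$. Its value at $S$ is at most $Cr^2$. This value is nonpositive unless $S<\varsigma$ and $w(X_S)\ge\eta r^2$. Hence
\begin{equation}\label{escape}
P\big(S<\varsigma,\ w(X_S)\ge\eta r^2\,\big|\,\mathcal F_t\big)\ge c\,r^{-2}w(X_t).
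\end{equation}
On this last event, for large $k$, the point $(X_S-y)/r$ lies in the compact set $\mathcal C:=\{|x|\le4,\ v\ge\eta/2\}$.

{\bf Step 3.} For each $z\in\mathcal C$, choose a Lipschitz path $\ell:[0,1]\to\R^n$ starting at $z$ and a radius $\delta>0$ with two properties. The closed $\delta$-neighborhood of the path lies in $\{v>0\}\cup G$, and the closed ball of radius $\delta$ around $\ell(1)$ lies in $\Int\{v=0\}$. Finitely many of the balls with center $z$ and radius $\delta/2$ cover $\mathcal C$. Let $\mathcal T$ be the union of the corresponding closed tubes, and let $G'\subset G$ be a compact neighborhood of $\mathcal T\cap\{v=0\}$. For large $k$, the function $w_{y,r}$ is positive on $\mathcal T\setminus G'$, and by (P2) it vanishes on the final balls.

The process $Y_s:=(X_{S+r^2s}-y)/r$ has bounded, uniformly elliptic coefficients. Suppose that $|Y_0-\ell(0)|<\delta/2$, and set $q_s:=\delta^2-|Y_s-\ell(s)|^2$. As long as $q_s\ge0$, the drift of $e^{Ks}q_s^2$ is at least
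$$e^{Ks}\big(Kq_s^2-Cq_s+c(\delta^2-q_s)\big),$$
which is nonnegative for $K$ large. By optional stopping, $q$ stays positive on $[0,1]$ with conditional probability at least $e^{-K}/2$. In that case $\varsigma\le S+r^2$ and $X_\varsigma\in y+rG'$. With \eqref{escape}, we get
$$w(X_t)\le Cr^2\,P\big(\varsigma\le t+2r^2,\ X_\varsigma\in y+rG'\,\big|\,\mathcal F_t\big)\quad\text{on }\{t<\varsigma,\ X_t\in B_{3r}\}.$$
Multiplying by $e^{-t}$ and integrating gives $\int_{B_{3r}}w\,d\mu\le Cr^4\omega(y+rG')$. The lemma now follows from \eqref{cacc}.
\end{proof}

\subsection{Proof of Theorem \ref{main}}

The statement on singular points follows from (P2) and (P3). We use the differentiation theorem for Radon measures \cite[Chapter 2]{Mat}. For a Borel set $E$ and $\omega$-a.e.\ $y\in E$, it gives
\begin{equation}\label{diff}
\liminf_{r\to0}r^{-n}\omega(B_r(y))>0,\qquad \lim_{r\to0}\frac{\omega(B_r(y)\setminus E)}{\omega(B_r(y))}=0 .
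\end{equation}
We split $\Sigma$ according to the lower density of $\Lambda$.

\paragraph{Points of lower density zero.}
Let $y\in\Sigma$ with $\liminf_{r\to0}d(y,r)=0$. We show that \eqref{diff} fails at $y$ for $E=\Sigma$, so that these points form an $\omega$-null set.

Choose $0<\delta<\min\{\delta_0,\limsup_{r\to0}d(y,r)\}$ and $s_k\to0$ with $d(y,s_k)\to0$. Let $r_k$ be the largest radius below $s_k$ such that $d(y,r_k)=\delta$. Since $d(y,s_k)\ge\delta(r_k/s_k)^n$, we have $s_k/r_k\to\infty$. Let $v$ be a blow-up along a subsequence of $(r_k)$. By (P2), the set $\{v=0\}$ has density $\delta$ in $B_1$ and density at most $\delta$ in $B_R$ for all $R\ge1$. In particular it has interior points.

By Lemma \ref{thin}, either $\{v>0\}$ is connected, or $v$ is the sum of two half-space solutions separated by a slab of positive width. In both cases, each component of $\{v>0\}$ has a flat point of $v$ on its boundary. In the first case this is Lemma \ref{half}(b). After multiplying all $r_k$ by a constant, we may assume that these one or two points lie in $B_1$.

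Let $G\subset B_1$ be the union of small balls around them, as in (P5). Each of these balls meets $\Int\{v=0\}$. Lemma \ref{key} and (P5) give
$$\omega(B_{r_k}(y))\le C\,\omega(B_{r_k}(y)\setminus\Sigma)$$
for large $k$, which is incompatible with \eqref{diff}.

\paragraph{Points of positive lower density.}
These points form the union of the sets
$$\Sigma_m:=\{y\in\Sigma:\ d(y,r)\ge1/m\text{ for all }r\le1/m\},\qquad m\ge1 .$$
Suppose that \eqref{diff} holds at some $y\in\Sigma_m$ with $E=\Sigma_m$. Then $r^{-n-1}\omega(B_r(y))\to\infty$ as $r\to0$. Choose $r_k$ which maximizes this function on $[1/k,\infty)$ up to a factor $2$. Then $r_k\to0$ and
\begin{equation}\label{doub}
\omega(B_{Rr_k}(y))\le2R^{n+1}\omega(B_{r_k}(y))\qquad\text{for all }R\ge1 .
\end{equation}
Pass to a subsequence such that $w_{y,r_k}\to v$. Let $Z$ be the closed set of all cluster points of sequences $z_k\in(\Sigma_m-y)/r_k$. By (P1), $Z\subset\partial\{v>0\}$. By (P2), $\{v=0\}$ has density at least $1/m$ in every ball centered on $Z$. By (P5), $Z$ contains no flat point of $v$.

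Let $U$ be a component of $\R^n\setminus Z$ which meets $\{v>0\}$. We claim that $U$ meets $\Int\{v=0\}$. By (P4), $v\one_U$ is a nonzero global solution. Its zero set has interior points, since $0\in Z$. By Lemma \ref{half}(b), it has a half-space blow-up $H$ at some point $z\in\bar U$. If $z\in U$, then $v=v\one_U$ near $z$ and the claim follows.

Suppose instead that $z\in\partial U\subset Z$. Along a subsequence of the same radii, $v-v\one_U$ has a blow-up $H'$ which vanishes on $\{H>0\}$. By Lemma \ref{half}(a), $H'$ is zero or a half-space solution. If the free boundary of $H'$ contains the origin, then the zero set of $H+H'$ is a hyperplane, which contradicts the density bound at $z$. Otherwise $H+H'=H$ near the origin, and $z$ is a flat point of $v$, which is also excluded. This proves the claim.

Apply Lemma \ref{key} with $G=\R^n\setminus Z$. The compact set $G'$ lies in some ball $B_R$, and $y+r_kG'$ misses $\Sigma_m$ for large $k$. Hence
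$$\omega(B_{r_k}(y))\le C\,\omega(B_{Rr_k}(y)\setminus\Sigma_m).$$
Together with \eqref{doub}, this contradicts \eqref{diff}. So $\omega(\Sigma_m)=0$ for every $m$, and the theorem is proved. \qed

\begin{corollary}
Under Assumption \ref{ass}, every exceptional point is a limit of regular points. If $\Lambda$ has locally finite perimeter, then $\Sigma$ has zero $(n-1)$-dimensional Hausdorff measure.
\end{corollary}

\begin{proof}
At $y\in\Sigma$, the zero set of some blow-up has interior points. The first assertion follows from Lemma \ref{half}(b), (P2) and (P5). By (P1), $\Sigma$ is contained in the measure-theoretic boundary of $\Lambda$. If the perimeter is locally finite, then at almost every point of this boundary the rescalings of $\Lambda$ converge to a half-space \cite[Chapter 5]{EG}. Such a point is regular, by Lemmas \ref{half}(a) and \ref{flat}.
\end{proof}

\section{An exceptional point with three controls}\label{sec5}

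We now prove Theorem \ref{cone}. We view $x$ as a $3\times N$ matrix with rows $x_0,x_1,x_2$, and set $\Gamma:=xx^T$. This matrix belongs to the space $\mathbb S$ of symmetric $3\times3$ matrices, with scalar product $\langle M,M'\rangle=\tr(MM')$. We identify $M\in\mathbb S$ with the quadratic form $x\mapsto\langle M,\Gamma\rangle$. In this section, all functions of $x$ depend only on $\Gamma$. Cutoff functions are homogeneous of degree zero.

The method is a Lyapunov--Schmidt reduction in which exponentially small interactions are balanced, in the spirit of \cite{CP}. We first solve a modified problem which depends on three parameters. We then choose the parameters so that the modification disappears.

\subsection{A balanced configuration}

Set
$$a_0:=\begin{pmatrix}1&0&0\\0&\eps&\eps\varrho\\0&\eps\varrho&\eps\end{pmatrix},\qquad
Q_0:=\begin{pmatrix}\eps s_1&1&1\\1&\eps s_2&2\\1&2&\eps s_2\end{pmatrix},\qquad
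I_0(\Gamma):=-\log\frac{27\det(a_0^{-1}\Gamma)}{(\tr a_0^{-1}\Gamma)^3}\in[0,\infty].$$
Any object with index $j$ is obtained from the one with index $0$ by exchanging $x_0$ and $x_j$. The chain rule gives
\begin{equation}\label{chain}
L_j[\Phi(\Gamma)]=\langle a_j,D\Phi\rangle+N^{-1}\mathcal E_j\Phi,
\end{equation}
where $\mathcal E_j$ is the second order operator on $\mathbb S$ with symbol $2\tr(\xi a_j\xi\Gamma)$. It does not depend on $N$ and it is elliptic where $\Gamma>0$. After a dilation of $\mathbb S$ by the factor $N$, the operators $N^{-1}L_j$ are locally uniformly elliptic with bounded smooth coefficients. Interior estimates on balls of radius $1/N$ in $\mathbb S$ therefore lose only powers of $N$.

Write $I=I_0$ and
$$M^0:=Q_0,\qquad M^1:=Q_1-Q_0,\qquad M^2:=Q_2-Q_0,$$
$$\mathcal K:=\{\Gamma\ge0:\tr a_0^{-1}\Gamma=3\},\qquad \psi(\Gamma):=a_0^{-1}(a_0-\Gamma)a_0^{-1}.$$
The function $(\min_jQ_j)^+$ equals $Q_0$ where the three forms $M^i$ are nonnegative. The next lemma is proved in Appendix \ref{appA}.

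\begin{lemma}\label{config}
There are $\eps>0$, a cube $\mathcal P=[-r_1,r_1]^3$, and a continuous map $p\mapsto(\varrho,s_1,s_2)$ on $\mathcal P$ with $\varrho\in(-1,0)$, such that the following holds.
\begin{itemize}
\item[(a)] The form $Q_0$ is indefinite, and $\langle a_0,M^i\rangle>0$ for $i=0,1,2$.
\item[(b)] The function $I$ has a unique minimizer $\Gamma^i$ on $\mathcal K\cap\{M^i\le0\}$. These three points are distinct and continuous in $p$, and $0<I(\Gamma^i)<\infty$.
\item[(c)] Let $\Psi^+:=\psi(\Gamma^0)$ and $\Psi^-:=\frac12(\psi(\Gamma^1)+\psi(\Gamma^2))$. Then $\Psi^\pm_{01}>0$. With $\pi^\pm:=(\Psi^\pm_{11},\Psi^\pm_{12})/\Psi^\pm_{01}$,
$$(p_1,p_2)=\pi^+-\pi^-,\qquad p_3=I(\Gamma^1)-I(\Gamma^0).$$
\end{itemize}
\end{lemma}

We divide the $Q_j$ and the $M^i$ by $\langle a_0,Q_0\rangle$, which does not affect the lemma. Then
\begin{equation}\label{gap}
L_jQ_j=1,\qquad L_jQ_k=1+c_*\quad(j\ne k),\qquad c_*>0 .
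\end{equation}
Let $I_*:=\min_iI(\Gamma^i)$, and fix $\theta>0$ such that $I_*\ge10\theta$ on $\mathcal P$. From now on $N$ is large, and constants do not depend on $N$ or on $p$.

All the $M^i$ are positive on $\{I<I_*\}$. In particular the three sets $\{I_j<I_*\}$ are disjoint. Let $\chi_0$ and $\zeta$ be smooth functions of $I$ with values in $[0,1]$, such that
$$\chi_0=1\text{ on }\{I\le\theta\},\quad\operatorname{supp}\chi_0\subset\{I<2\theta\},\qquad\zeta=1\text{ on }\{I\le8\theta\},\quad\operatorname{supp}\zeta\subset\{I<9\theta\}.$$
Let $\mathbb H:=\{h\in\mathbb S:\langle a_0,h\rangle=0\}$. This is the space of $L_0$-harmonic quadratic forms which depend only on $\Gamma$.

\subsection{Linear estimates and barriers}

The change of variables $x\mapsto a_0^{-1/2}x$ turns $L_0$ into $\Delta/(2N)$. On functions homogeneous of degree two, $\Delta$ acts as $\Delta_S+6N$, where $\Delta_S$ is the Laplacian of the unit sphere. By the formula for the Wishart density \cite[Theorem 3.2.1]{Mu}, the uniform probability on this sphere induces on $\mathcal K$ the measure
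\begin{equation}\label{wish}
Z_N^{-1}e^{-\nu I}d\Gamma,\qquad \nu:=(N-4)/2,\qquad N^{-C}\le Z_N\le C .
\end{equation}

\begin{lemma}\label{lin}
Let $v$ be continuous and homogeneous of degree two. There are $H\in\mathbb H$ and a function $V$, homogeneous of degree two, such that
\begin{equation}\label{Veq}
L_0V=L_0(\zeta v)-\zeta L_0v+\chi_0|x|^{-2}H
\end{equation}
in the sense of distributions on $\{x\neq0\}$, and
$$|H|+\|V\|_{C^2(\mathcal K\cap\{I\le4\theta\})}\le e^{-\theta N/2}\sup_{|x|=1}|v| .$$
In these norms, $(H,V)$ is linear in $v$ and continuous in $(v,p)$. The construction commutes with the exchange of $x_1$ and $x_2$.
\end{lemma}

\begin{proof}
We work on the sphere just described and assume $|v|\le1$. The distribution
$$\Delta(\zeta v)-\zeta\Delta v=2\operatorname{div}_S(v\nabla\zeta)-v\Delta_S\zeta$$
is supported in $\{I\ge8\theta\}$. By \eqref{wish}, its $H^{-1}$ norm is at most $N^Ce^{-4\theta\nu}$.

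Among functions of $\Gamma$, the kernel of $\Delta_S+6N$ is $\mathbb H$. Choose $H$ so that the right-hand side of \eqref{Veq} is orthogonal to $\mathbb H$. Since $\int\chi_0h^2\ge N^{-C}|h|^2$ for $h\in\mathbb H$, this determines $H$, and $|H|\le N^Ce^{-4\theta\nu}$. Let $V$ be the solution orthogonal to $\mathbb H$. The eigenvalues $\lambda_k=k(k+3N-2)$ of $-\Delta_S$ satisfy $|\lambda_k-6N|\ge\sqrt{1+\lambda_k}$ for $k\ne2$. Hence $\|V\|_{L^2}\le N^Ce^{-4\theta\nu}$.

By \eqref{wish}, the $L^2(d\Gamma)$ norm of $V$ on $\mathcal K\cap\{I\le5\theta\}$ is at most $N^Ce^{-3\theta\nu/2}$. On $\{I<8\theta\}$ we have $L_0V=\chi_0|x|^{-2}H$. Interior estimates at scale $1/N$ give the $C^2$ bound. Continuity and symmetry follow from the construction.
\end{proof}

The next lemma expresses the solvability condition through a measure which is positive near the points $\Gamma^i$. It is proved in Appendix \ref{appB}. Set $D:=\mathcal K\cap\{I\le I_*-N^{-1/2}\}$.

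\begin{lemma}\label{green}
There are a signed measure $\varpi$ on $D$ and a function $\varphi$, positive in the interior of $D$, such that
$$\int_D v\,h\,d\varpi=\int_D\varphi\,h\,L_0v\,d\Gamma$$
for every $h\in\mathbb H$ and every $v$ which is homogeneous of degree two and $C^2$ near $D$. The measure $\varpi$ is weakly continuous in $p$ and invariant under the exchange of $x_1$ and $x_2$. Its total variation is at most $C$, and $\varpi\ge c\,d\Gamma$ on $D\cap\{I\ge\theta\}$.
\end{lemma}

We now construct barriers. With $\tilde\Gamma=a_0^{-1/2}\Gamma a_0^{-1/2}$ and $\delta>0$, the function
$$\frac{\tr\tilde\Gamma^2}{\tr\tilde\Gamma}-\Big(\frac13-\delta\Big)\tr\tilde\Gamma$$
is positive. Its derivative in the direction $a_0$ is $1+3\delta-3\tr\tilde\Gamma^2/(\tr\tilde\Gamma)^2$, which is negative on $\{I\ge\theta\}$ if $\delta$ is small. By \eqref{chain}, a suitable multiple $\Phi_0$ satisfies
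\begin{equation}\label{lyap}
c|x|^2\le\Phi_j\le C|x|^2,\qquad|L_k\Phi_j|\le C,\qquad L_j\Phi_j\le-1\ \text{ on }\{I_j\ge\theta\}.
\end{equation}
Let $\beta>0$ be a small constant, and set $\eta:=e^{-c_1N}$ with $0<c_1<\min(\theta/2,\beta^2)$. Define
\begin{align*}
\underline w&:=-\frac{|x|^2}{\beta N}\log\sum_j\exp\Big(-\beta N\,\frac{Q_j-\eta\Phi_j}{|x|^2}\Big),\\
\overline w_j&:=\frac{|x|^2}{\beta N}\log\Big(1+\exp\frac{\beta NQ_j}{|x|^2}\Big)+\eta\Phi_j,\qquad\overline w:=\min_j\overline w_j .
\end{align*}
Note that $\underline w\le Q_j-\eta\Phi_j$ and $\overline w_j\ge Q_j^++\eta\Phi_j$.

\begin{lemma}\label{barr}
If $\beta$ is small and $N$ is large, then for each $j$,
$$L_j\underline w\ge1-C\eta\one_{\{I_j<\theta\}},\qquad L_j\overline w_j\le1+C\eta\one_{\{I_j<\theta\}} .$$
\end{lemma}

\begin{proof}
Consider a function $F=\pm\frac{|x|^2}{\beta N}\log\sum_ie^{\pm\beta NF_i/|x|^2}$ with at most three terms, as in the definitions above. Let $q_i$ be the probability weights proportional to these terms. By the chain rule, $L_jF-\sum_iq_iL_jF_i$ is the sum of two terms.

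The first is $\pm(\beta N)^{-1}\mathrm{Ent}(q)\tr a_j$, where $\mathrm{Ent}(q)=-\sum q_i\log q_i$. For any index $k$, Gibbs' inequality gives $\mathrm{Ent}(q)\le\beta^2N(1-q_k)+2e^{-\beta^2N}$. On $\{|x|=1\}$, the second term is bounded by $C\beta$ times the variance under $q$ of the bounded vectors $\nabla(F_i/|x|^2)$. Hence, for any $k$,
$$\Big|L_jF-\sum_iq_iL_jF_i\Big|\le C\beta(1-q_k)+Ce^{-\beta^2N}.$$

For $\underline w$, take $k=j$. By \eqref{gap},
$$L_j\underline w\ge1-\eta L_j\Phi_j+(c_*-C\eta-C\beta)(1-q_j)-Ce^{-\beta^2N}.$$
For $\overline w_j$, let $q$ be the weight of $Q_j$. Then
$$L_j\overline w_j\le q+C\beta(1-q)+\eta L_j\Phi_j+Ce^{-\beta^2N}.$$
Both claims follow from \eqref{lyap}.
\end{proof}

\subsection{A modified problem}

Let $\mathcal X$ be the Banach space of continuous functions of $\Gamma$ which are homogeneous of degree two in $x$ and invariant under permutations of the rows. It carries the supremum norm on $\{|x|=1\}$. Let $K$ be a large constant.

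Given $(\phi,p)\in\mathcal X\times\mathcal P$, set $\hat\phi:=\max(\underline w,\min(\phi,\overline w))$. Let $(H_0,V_0)$ be given by Lemma \ref{lin} for $v=\hat\phi-Q_0$, and set
$$\tilde\phi:=\hat\phi+\sum_j\chi_j\big(Q_j+V_j-K^{-1}H_j-\hat\phi\big).$$
Let $w$ be the viscosity solution, homogeneous of degree two, of
\begin{equation}\label{res}
\min\Big\{w,\ 1-\min_jL_jw+K|x|^{-2}(w-\tilde\phi)\Big\}=0,\qquad x\ne0 .
\end{equation}
This is a uniformly elliptic obstacle problem on the sphere with smooth coefficients. It is strictly proper when $K>\tr a_0$. So it satisfies the comparison principle and has a unique solution, which is stable under uniform convergence of the data \cite{CIL}. Uniqueness gives $w\in\mathcal X$. For fixed $N$, the Krylov--Safonov estimate \cite{CC} bounds $w$ in a H\"older norm.

On the support of $\chi_j$, we have $|V_j|+|H_j|=o(\eta)|x|^2$, and $Q_k\ge Q_j+c|x|^2$ for $k\ne j$. Therefore $\underline w\le\tilde\phi\le\overline w$ everywhere, and
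$$\underline w+\tfrac12\eta\Phi_j\le\tilde\phi\le\overline w_j-\tfrac12\eta\Phi_j\quad\text{on }\{I_j\le\theta\}.$$
By Lemma \ref{barr}, if $K$ is large, then $\underline w$ is a subsolution of \eqref{res} and each $\overline w_j$ is a supersolution. Thus $\underline w\le w\le\overline w$. By \eqref{lyap}, we may also take $K$ so large that
\begin{equation}\label{Klarge}
L_0\Phi_0<K\chi_0|x|^{-2}\Phi_0\quad\text{for all }x\ne0 .
\end{equation}

Next define
$$\Theta:=\int_D(\hat\phi-Q_0)\,\psi\,d\varpi\in\mathbb S,\qquad
\vartheta:=\Big((\Theta_{11},\Theta_{12})-\tfrac12\Theta_{01}(\pi^++\pi^-),\ \Theta_{01}\Big)\in\R^3 .$$
Let $\Pi$ be the projection onto $\mathcal P$. The map $(\phi,p)\mapsto(w,\Pi(p-\vartheta))$ is continuous and has relatively compact range. By Schauder's theorem it has a fixed point $(w,p)$, at which $\hat\phi=\phi=w$. We fix such a point and write $v:=w-Q_0$. On $\{|x|=1\}$, the barriers give
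\begin{equation}\label{vb}
-C\eta-e^{-\beta NM^1}-e^{-\beta NM^2}\le v\le C\eta+e^{-\beta NM^0}.
\end{equation}

\begin{lemma}\label{ident}
We have $v=V_0$ on $\{I\le8\theta\}$, and $L_0v=\chi_0|x|^{-2}H_0$ near $D$.
\end{lemma}

\begin{proof}
The function $I$ is locally Lipschitz where it is finite, and the $M^i$ are positive on $\{I<I_*\}$. Hence $M^i\ge cN^{-1/2}$ on $\mathcal K\cap\{I\le I_*-\frac12N^{-1/2}\}$. On this set, \eqref{vb} gives $|v|\le Ce^{-c\sqrt N}$ and $w>0$. There \eqref{res} becomes
\begin{equation}\label{inner}
\min_jL_jw=1+\chi_0|x|^{-2}\big(K(v-V_0)+H_0\big).
\end{equation}

Where $I>2\theta$, this reads $\min(L_0v,L_1v+c_*,L_2v+c_*)=0$. This is a concave equation of which zero is a solution, and $c_*$ does not depend on $\Gamma$. The interior estimate of \cite{Saf} therefore bounds the $C^2$ norm of $v$ by a multiple of its supremum. At scale $1/N$, it gives $|L_jv|\le N^Ce^{-c\sqrt N}$ near $D\cap\{I\ge3\theta\}$. So the minimum is attained at $j=0$, and $L_0v=0$ there.

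Let $z:=\zeta v-V_0$. By \eqref{Veq}, $L_0z=0$ on $\{I>3\theta\}$. Suppose that $s:=\max|z|/\Phi_0$ is positive, with $z=\pm s\Phi_0$ at a point $\bar x$. We cannot have $I(\bar x)>3\theta$, because $L_0\Phi_0<0$ there. So $I(\bar x)\le3\theta$, and $s\le e^{-cN}$ by \eqref{vb} and Lemma \ref{lin}.

The smooth function $F:=Q_0+V_0\pm s\Phi_0$ touches $w$ at $\bar x$, from above for the sign $+$ and from below for the sign $-$. By \eqref{gap},
$$\min_jL_jF=L_0F=1+\chi_0|x|^{-2}H_0\pm sL_0\Phi_0\quad\text{at }\bar x .$$
For either sign, comparison with \eqref{inner} gives $K\chi_0|x|^{-2}\Phi_0\le L_0\Phi_0$ at $\bar x$. This contradicts \eqref{Klarge}. Hence $z=0$, and the lemma follows.
\end{proof}

\subsection{Proof of Theorem \ref{cone}}

\begin{lemma}\label{interior}
For large $N$, the point $p$ lies in the interior of $\mathcal P$. Hence $\vartheta=0$.
\end{lemma}

\begin{proof}
Suppose that, along a sequence $N\to\infty$, the points $p$ lie on a fixed face $\{p_l=\pm r_1\}$ and converge. The equation $p=\Pi(p-\vartheta)$ then gives
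\begin{equation}\label{sign}
p_l\vartheta_l\le0 .
\end{equation}
We compute the limiting direction of $\vartheta$. Below, $\Gamma^i$, $\Psi^\pm$ and $\pi^\pm$ refer to the limit of $p$. Call $\Gamma^i$ \emph{active} if $I(\Gamma^i)=I_*$.

{\bf Step 1.} By Lemma \ref{config}(b), the form $M^i$ is positive on $\mathcal K\cap\{I\le I_*\}$, except at $\Gamma^i$ if this point is active. By \eqref{vb}, $v$ is exponentially small on $D$ outside any neighborhood of the active points. Moreover, $v\ge-e^{-cN}$ in a fixed neighborhood of $\Gamma^0$ if it is active, and $v\le e^{-cN}$ in fixed neighborhoods of $\Gamma^1$ and $\Gamma^2$ if they are active.

{\bf Step 2.} We show that $m_N:=\int|v|\,d|\varpi|\ge e^{-o(N)}$. Let $\Gamma^i$ be active. All the $\chi_j$ vanish near it. We define a function $z$ near $\Gamma^i$ as follows.

If $i=0$, set $z:=v+e^{-cN}$. From $\min_jL_jw\le1$ and \eqref{gap} we get $\min_jL_jz\le0$. From $w\ge0$ we get $z\ge-M^0$.

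If $i\ne0$, set $z:=e^{-cN}-v$. Near $\Gamma^i$ we have $w\ge\underline w>0$, so $L_0w\ge1$ and $L_0z\le0$. If $c$ is small, the bound $w\le\overline w_i$ gives $z\ge-M^i$.

In both cases, $z\ge(-M^i)^+$ and $\min_jL_jz\le0$ in the viscosity sense, in a fixed ball of $\mathbb S$ around $\Gamma^i$. Let $\delta>0$ be small. Choose $\Gamma'$ with $|\Gamma'-\Gamma^i|\le\delta$ such that $z\ge c\delta$ on the ball of radius $1/N$ around $\Gamma'$. By \eqref{chain}, if $A$ is a large constant, the function
$$F(\Gamma):=c\delta\big(e^{-AN|\Gamma-\Gamma'|}-e^{-3AN\delta}\big)$$
satisfies $L_jF>0$ for all $j$ on $\{1/N\le|\Gamma-\Gamma'|\le3\delta\}$. So $z\ge F$ there. It follows that $|v|\ge c\delta e^{-2AN\delta}$ within distance $\delta$ of $\Gamma^i$, for large $N$. This set has $\varpi$-measure at least $c(\delta)>0$. Since $\delta$ is arbitrarily small, the claim follows.

{\bf Step 3.} The measure $\varpi$ is positive near the active points. By Steps 1 and 2 and by symmetry, a subsequence of $v\varpi/m_N$ converges weakly to
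$$m^+\delta_{\Gamma^0}-\tfrac12m^-(\delta_{\Gamma^1}+\delta_{\Gamma^2}),\qquad m^\pm\ge0,\quad m^++m^-=1,$$
and only active points carry mass. Thus $\Theta/m_N\to m^+\Psi^+-m^-\Psi^-$. With $t^\pm:=m^\pm\Psi^\pm_{01}$, we obtain
$$\frac{\vartheta}{m_N}\longrightarrow\Big(\tfrac12(t^++t^-)(\pi^+-\pi^-),\ t^+-t^-\Big),\qquad t^++t^->0 .$$
If $l\in\{1,2\}$, this contradicts \eqref{sign}, by Lemma \ref{config}(c). If $l=3$ and $p_3>0$, only $\Gamma^0$ is active, so $t^-=0$. If $l=3$ and $p_3<0$, then $t^+=0$. Both cases contradict \eqref{sign}.
\end{proof}

We can now conclude. Since $\vartheta=0$, we have $\Theta_{01}=\Theta_{11}=\Theta_{12}=0$. The matrix $\Theta$ is invariant under the exchange of the indices $1$ and $2$, and $\langle a_0,\Theta\rangle=0$. Hence $\Theta=0$, which means that $\int vh\,d\varpi=0$ for all $h\in\mathbb H$. Taking $h=H_0$ in Lemma \ref{green} and using Lemma \ref{ident}, we get
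$$\int_D\varphi\,\chi_0|x|^{-2}H_0^2\,d\Gamma=0 .$$
So $H_0=0$, and $\tilde\phi=w$ by Lemma \ref{ident}. Equation \eqref{res} becomes
$$\min\{w,\ 1-\min_jL_jw\}=0,\qquad x\ne0 .$$
By the optimal regularity for obstacle problems \cite{Lee,FS}, $w$ is $C^{1,1}$ away from the origin, and hence everywhere by homogeneity. It solves the equation of Theorem \ref{cone}. It is even because it is a function of $\Gamma$, and it is positive on $D$.

It remains to find an open set on which $w$ vanishes. Since $Q_0$ is indefinite, there are a unit vector $\bar x$ and a radius $r>0$, with $r$ independent of $N$, such that $Q_0\le-c$ on $B_{2r}(\bar x)$. On this ball $w\le\overline w_0\le e^{-cN}$. Suppose that $w(x')>0$ for some $x'\in B_r(\bar x)$. The function $w-|x-x'|^2/\tr a_0$ is $L_0$-subharmonic in $\{w>0\}$, so the maximum principle gives $\sup_{B_r(x')}w\ge r^2/\tr a_0$. This is impossible for large $N$. Hence $w=0$ on $B_r(\bar x)$. \qed

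\appendix
\section{Appendix}

\subsection{Proof of Lemma \ref{config}}\label{appA}

Let $M$ be one of the $M^i$. Suppose that $\lambda>0$ is a critical point of $\lambda\mapsto\det(\Id+\lambda a_0M)$, and that $\Gamma_M:=(a_0^{-1}+\lambda M)^{-1}$ is positive definite. Criticality means $\langle M,\Gamma_M\rangle=0$, and so $\Gamma_M\in\mathcal K$. Every $\Gamma\in\mathcal K\cap\{M\le0\}$ satisfies $\tr(\Gamma_M^{-1}\Gamma)\le3$. By the inequality of arithmetic and geometric means, $\det\Gamma\le\det\Gamma_M$, with equality only if $\Gamma=\Gamma_M$. Thus $\Gamma_M$ is the unique minimizer, and
$$I(\Gamma_M)=\log\det(\Id+\lambda a_0M),\qquad\psi(\Gamma_M)=\lambda M(\Id+\lambda a_0M)^{-1}.$$

Expanding the determinant gives
\begin{align*}
\det(\Id+\lambda a_0M^0)&=1+\eps\big(\lambda(s_1+4\varrho)-\lambda^2(2+2\varrho)\big)+O(\eps^2),\\
\det(\Id+\lambda a_0M^i)&=1+\eps\big(\lambda(s_2-s_1-2\varrho)-\lambda^2\big)+O(\eps^2),\qquad i=1,2 .
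\end{align*}
We work near $(\varrho,s_1,s_2)=(-\frac12,10,17)$. The coefficient of $\lambda$ is $\langle a_0,M^i\rangle$, so (a) holds for small $\eps$. By the implicit function theorem, there are critical points which are smooth in all parameters up to $\eps=0$. At $\eps=0$ they equal
$$\lambda_+=\frac{s_1+4\varrho}{4+4\varrho}\quad\text{for }M^0,\qquad\lambda_-=\frac{s_2-s_1-2\varrho}2\quad\text{for }M^1,M^2 .$$
The determinants do not vanish between $0$ and these points, so $\Gamma_M>0$.

At $\eps=0$ we have $(a_0M)^2=0$, and hence $\psi(\Gamma_M)=\lambda(M-\lambda Ma_0M)$. This gives
$$\Psi^+=\lambda_+\begin{pmatrix}0&1&1\\1&-\lambda_+&2-\lambda_+\\1&2-\lambda_+&-\lambda_+\end{pmatrix},\qquad
\Psi^-=\frac{\lambda_-}2\begin{pmatrix}0&1&1\\1&-\lambda_-&-2\\1&-2&-\lambda_-\end{pmatrix}.$$
The first rows of the three matrices $\psi(\Gamma^i)$ are proportional to $(0,1,1)$, $(0,0,1)$ and $(0,1,0)$. So the points $\Gamma^i$ are distinct for small $\eps$.

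Define $p$ by the formulas in (c). The map $(\varrho,s_1,s_2)\mapsto(p_1,p_2,p_3/\eps)$ extends smoothly to $\eps=0$, where it equals
$$\big(\lambda_--\lambda_+,\ \ 4-\lambda_+,\ \ \lambda_-^2-(2+2\varrho)\lambda_+^2\big).$$
The triple $(\varrho,\lambda_+,\lambda_-)$ is a system of coordinates. In these coordinates the map has a nondegenerate zero at $(-\frac12,4,4)$, which is our base point. The zero persists for small $\eps>0$. Fix such an $\eps$ and invert the map on a small cube around $p=0$. \qed

\subsection{Proof of Lemma \ref{green}}\label{appB}

We use the coordinates in which $a_0=\Id$ and work on the unit sphere. There $\tr\Gamma=1$, which differs from $\mathcal K$ only by a dilation. Set $J:=\tr\Gamma^{-1}-9$. This function is nonnegative and vanishes only where $I=0$. We have
$$\nabla\log\det\Gamma=2\Gamma^{-1}x,\qquad\Delta\log\det\Gamma=4\nu\tr\Gamma^{-1},\qquad\Delta\log|x|^2=6N-4 .$$
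For $h\in\mathbb H$, these formulas give
$$|\nabla I|^2=4J,\qquad\Delta I=60-4\nu J,\qquad\nabla I\cdot\nabla h=12h .$$
Choose a constant $q$ such that $4qJ-84\ge1$ on $\{I\ge\theta\}$. Set $s:=\nu-q$ and $I_N:=I_*-N^{-1/2}$. The function $F:=h\,(1-e^{s(I-I_N)})$ vanishes on $\{I=I_N\}$, and
$$\Delta F=s\,h\,e^{s(I-I_N)}(4qJ-84).$$
Green's formula for $\Delta_S+6N$ on $\{I<I_N\}$ gives
$$\frac1s\int_{\{I<I_N\}}F\,\Delta v=\int_{\{I=I_N\}}v\,h\,|\nabla I|+\int_{\{I<I_N\}}v\,h\,e^{s(I-I_N)}(4qJ-84).$$
Now use \eqref{wish} and the coarea formula, and multiply by $Z_Ne^{\nu I_N}$. We obtain the identity of the lemma, with $\varphi$ a positive multiple of $(1-e^{s(I-I_N)})e^{-\nu I}$ and
$$\varpi=4J\,\delta(I-I_N)\,d\Gamma+e^{q(I_N-I)}(4qJ-84)\one_{\{I<I_N\}}\,d\Gamma .$$
The first term is a positive measure on the smooth hypersurface $\{I=I_N\}$. The measure $\varpi$ depends on $N$ only through $I_N$, which stays in a compact subset of $(0,\infty)$. The stated properties follow. \qed

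\end{document}
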